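# SGD Can Select Good Fishermen: Global Convergence under Self-Selection Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with self-selection bias, the learner sees a Gaussian covariate in $\mathbb R^d$ and only the largest of $k$ noisy linear responses. Kalavasis, Mehrotra, and Zhou [KMZ26, COLT'26] proved that stochastic gradient descent (SGD) recovers the regressors from a warm start. They asked whether an SGD-based algorithm can solve the whole problem in $\mathrm{poly}(d,k,1/\varepsilon)$ time. We show that it can. Our algorithm finds the regressors one at a time, each by a run of noisy SGD from an *arbitrary* initial point. The same guarantee holds for max-affine regression. The only polynomial-time algorithm in prior work, due to Zhou [Zho26, arXiv], is a multi-stage spectral method.

The main ingredient is a theorem about optimization landscapes. We give an explicit objective, computed by a network of depth $O(\log k)$ and width $k+1$, all of whose approximate second-order critical points reveal a regressor. The regressors need not be orthogonal, linearly independent, or random, and $k$ may be exponential in $d$. We also determine when the likelihood itself has a benign landscape. It always does for $k=2$, and it can have spurious local minima for every $k\ge3$.

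## 1 Introduction

A worker in Roy's model [Roy51] compares the incomes of several occupations and takes the best one. A market in the model of Fair and Jaffee [FJ72] trades the smaller of supply and demand. In both cases the data record an extreme of several latent outcomes, possibly without saying which outcome it was. Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis [CDIZ23] began the algorithmic study of such data. We use the following version of their model.

**Definition 1 (Max Self-Selection).** Let $k\ge2$. A sample is a pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and
$$y=\max_{i\in[k]}z_i,\qquad z_i=w_i\cdot x+b_i+\xi_i .$$
The noise $\xi$ is a centered Gaussian vector independent of $x$. Its law is known and invariant under permutations, and $\mathrm{Var}(\xi_i)\le1$. For known constants $c\in(0,1]$ and $C\ge1$:

- (a) (Separability) $|w_i\cdot w_j|\le\|w_i\|^2-c$ for all $i\ne j$.
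- (b) (Boundedness) $\|w_i\|\le C$ and $|b_i|\le C$ for all $i$.

The *standard model*, studied in [CDIZ23, KMZ26], has $b=0$ and $\xi\sim\mathcal N(0,I_k)$. Taking $\xi_1=\dots=\xi_k$ gives max-affine regression. As in prior work, exponents hidden in $\mathrm{poly}(\cdot)$ may depend on $c$ and $C$.

The algorithms of [CDIZ23] and of Gaitonde and Mossel [GM24] take time exponential in $k$. Kalavasis, Mehrotra, and Zhou [KMZ26] showed that SGD on the likelihood converges in polynomial time once it is within $1/\mathrm{poly}(k)$ of the truth. Their warm start came from exhaustive search, and they left the existence of a polynomial-time SGD-based algorithm as their open problem. Zhou [Zho26] has since obtained running time $\widetilde O((dk/\varepsilon)^{\mathrm{poly}(C/c)})$ through nested eigendecompositions, whitening, and simultaneous diagonalization of implicit tensors. This shows that the problem is tractable, but it does not say whether local search can solve it.

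### 1.1 Our Contributions

Our main result answers the question of [KMZ26].

**Theorem 1.1 (Global Convergence for Self-Selection).** *Under Definition 1, given $\varepsilon\in(0,1)$, Algorithm 1 outputs estimates that, with probability at least $0.9$ and after reordering, satisfy*
$$\sum_i\|\widehat w_i-w_i\|^2+|\widehat b_i-b_i|^2\le\varepsilon^2 .$$
*This holds for every initialization of its SGD runs. It uses each sample once and takes time $d^{O(1)}\mathrm{poly}(k,1/\varepsilon)$, where the exponent of $d$ is an absolute constant. In the standard model, finishing with SGD on the likelihood gives total time $d^{O(1)}\mathrm{poly}(k)+\widetilde O(d^2/\varepsilon^2)\,\mathrm{poly}(k)$.*

The objective is built from a network of width $m=k+1$ and depth $n$. Its parameters are matrices $A_1,\dots,A_n\in\mathbb R^{m\times md}$ with orthonormal rows, and unit vectors $v\in\mathbb R^m$ and $u\in\mathbb R^d$. On input $z$, set $h_0(z)=e_1$ and
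$$h_s(z)=A_s\big(h_{s-1}(z)\otimes z\big),\qquad P_\theta(z)=\sum_{s=1}^n h_s(z)^\top h_s(z)+\big(v^\top h_n(z)\big)^2\,(2+u^\top z).\tag{1}$$
We store $A_s,v^\top,u^\top$ as the top rows of orthogonal matrices. Thus the parameter $\theta$ lies in the group $\mathcal G=O(md)^n\times O(m)\times O(d)$. Let $\mathfrak g$ be the corresponding space of tuples of skew-symmetric matrices, with the Frobenius norm.

We maximize throughout. Call $\theta$ **$\tau$-critical** for $F$ if, for all $\Omega\in\mathfrak g$,
$$\Big|\tfrac{d}{dt}F(\theta e^{t\Omega})\big|_{t=0}\Big|\le\tau\|\Omega\|\qquad\text{and}\qquad\tfrac{d^2}{dt^2}F(\theta e^{t\Omega})\big|_{t=0}\le\tau\|\Omega\|^2 .$$
Every local maximum is $0$-critical. Write $\bar p=p/\|p\|$. The next result does not refer to self-selection.

**Theorem 1.2 (A Benign Landscape for Overcomplete Decomposition).** *Fix $\gamma,\rho,r\in(0,1]$. There are $n=O(\log k)$ and $\tau=k^{-O(1)}$, with constants depending only on $\gamma,\rho,r$, such that the following holds in every dimension $d\ge2$. Take any nonempty family of at most $k$ vectors $p_j$ with $\rho\le\|p_j\|\le1$ and $|\bar p_i\cdot\bar p_j|\le1-\gamma$ for $i\neq j$, and any weights $\pi_j>0$. Then every $(\tau\max_j\pi_j)$-critical point of*
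$$F(\theta)=\sum_j\pi_jP_\theta(p_j)$$
*satisfies $\|u-\bar p_j\|\le r$ for some $j$.*

The function $F$ is linear in the moment tensors $\sum_j\pi_jp_j^{\otimes l}$, so Theorem 1.2 is a statement about tensor decomposition. The earlier landscape theorems of this kind that we know require orthogonal or linearly independent components [GHJY15, GLM18], or treat random components on a superlevel set [GM17].

One might prefer to optimize the likelihood from the start. Our last result determines when its landscape is free of traps.

**Theorem 1.3 (The Likelihood Landscape).** *In the standard model, let $W$ have columns $w_i$, and let $\mathcal L(U)$ be the population negative log-likelihood of $U\in\mathbb R^{d\times k}$.*

1. *If $k=2$, every stationary point of $\mathcal L$ either equals $W$ up to the order of columns or has a Hessian with a negative eigenvalue.*
2. *For all $d\ge k\ge3$, there is an instance, for some $c$ and $C$, on which $\mathcal L$ has a local minimum that is not global.*

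**Remark 1.4 (Scope).** Algorithm 1 optimizes an overparameterized objective and adds Gaussian noise to its steps. It uses the likelihood only in the optional last phase. The constants in Theorem 1.3(2) depend on $k$ and $d$, and we do not claim a lower bound for likelihood SGD with restarts.

**Organization.** Section 2 explains the ideas and states the algorithm. Sections 3 and 4 discuss related work and an open problem. Full proofs are in the appendices.

## 2 Technical Overview

### 2.1 From Self-Selection to Polynomial Evaluation

Zhou [Zho26] observed that covariates with a large response resemble a mixture with one component per regressor. Exponential weights give a short form of this fact. Let $g\sim\mathcal N(0,I_d)$ be independent of the sample, and put $\zeta=(x+\mathrm ig)/(C\lambda)$. For every polynomial $P$,
$$\mathbb E\big[e^{\lambda z_j}P(\zeta)\big]=\pi_j\,P(w_j/C),\qquad\pi_j=\mathbb E\,e^{\lambda z_j}.\tag{2}$$
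For suitable $\lambda=\Theta(\sqrt{\log k})$, the observable $e^{\lambda y}$ is a good substitute for $\sum_je^{\lambda z_j}$. One sample therefore gives a nearly unbiased estimate of $\sum_j\pi_jP(w_j/C)$. Its variance is polynomial if $P$ has degree $O(\log k)$ and polynomially bounded coefficient norm. It remains to choose a family of such polynomials over which local search succeeds.

**Challenge I: Single directions get trapped.** The obvious choice is $P(z)=(u\cdot z)^n$ for a unit vector $u$. Consider the $k$ points $(e_0\pm e_i)/\sqrt2$, $1\le i\le k/2$, with equal weights. A second-order expansion shows that $u=e_0$ is a strict local maximum for all $n\le k/2$. It is far from every point.

**Challenge II: The lifted space is too large.** For $n=\Theta(\log k)$ the tensors $\bar p_j^{\otimes n}$ are nearly orthogonal, but they live in dimension $d^n$. Spectral algorithms compress them one degree at a time [LL22, DK25, Zho26]. Under SGD all layers move together, so later layers could conceivably hold an earlier layer in a bad position.

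### 2.2 Our Approach

**Ingredient I: A spare unit.** Suppose that layer $s$ discards part of its input. There are at most $k$ points and $k+1$ output coordinates, so some output direction is unused. Rotating the discarded part into that direction disturbs none of the existing outputs. Everything downstream is a *convex* quadratic function of the output of layer $s$. Later layers can therefore only add to the positive curvature of this move. So at a critical point, the network nearly preserves inner products among the weighted tensors $\sqrt{\pi_j}\,p_j^{\otimes n}$.

**Ingredient II: A head that selects one point.** Once the features are nearly orthogonal, the last term of (1) lets $v$ distribute weight among the points and rewards $u$ for aligning with their weighted mean. If two different directions both receive weight, moving $v$ and $u$ together toward one of them gives positive curvature.

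**Ingredient III: Noisy SGD reaches critical points.** This is well known in Euclidean space [GHJY15, JNG+21]. We need it on $\mathcal G$ with only three moments of the gradient noise, and we give a short proof.

### 2.3 The Algorithm

Let $\mathrm{cay}(\Omega)=(I-\Omega/2)^{-1}(I+\Omega/2)$ be the Cayley map from $\mathfrak g$ to $\mathcal G$. Gradients are regarded as elements of $\mathfrak g$.

> **Algorithm 1.** Start with an empty list of estimates and repeat the following $k$ times.
>
> **Select.** Initialize $\theta\in\mathcal G$ arbitrarily. Make a uniformly random number in $\{0,\dots,T-1\}$ of the following steps.
> 1. Draw a sample $(x,y)$ and form $\zeta=(x+\mathrm ig)/(C\lambda)$.
> 2. Simulate a response $\widehat y$ at $x$ from the current list, with fresh noise. Set $R=e^{\lambda y}-e^{\lambda\widehat y}$, omitting the second term if the list is empty.
> 3. With $Z$ a standard Gaussian in $\mathfrak g$, update
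> $$\theta\leftarrow\theta\cdot\mathrm{cay}\big(\eta\,R\,\nabla_\theta\mathrm{Re}\,P_\theta(\zeta)+\sigma\sqrt\eta\,Z\big).$$
>
> **Refine.** Take $u$ from the final $\theta$ and put $x'=x-Lu$. Append to the list the average $(\widehat w,\widehat b)$, over fresh samples, of
> $$S=e^{Lu\cdot x-L^2/2}\;y\;\big(x',\,1-Lu\cdot x'\big).$$

The running average in Refine is itself SGD on a squared loss, with step size $1/t$. All parameters are set in Appendix E.

## 3 Related Works

**Self-selection and coarsening.** The closest works are [KMZ26] and [Zho26]. From Zhou we take the use of high moments of complexified covariates and the subtraction of regressors already found. The refinement step follows [GM24, Zho26]. Gradient methods for max-affine regression were known to converge locally [KL24]. The authors of [KMZ26] view self-selection as coarsening by a non-convex partition. Coarse mean estimation is tractable for identifiable convex partitions [KMZ+26] and NP-hard in general [FKKT21]. Theorem 1.3 shows that the non-convexity created by the maximum first produces traps at $k=3$.

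**Implicit moments.** The recursion for $h_s$ is the iterated projection of Liu and Li [LL22], developed further in [DK25, Zho26]. In those works the matrices are computed successively by eigendecomposition. The new point here is that a single objective in all the matrices and the output direction has no bad second-order critical points. SGD can also simulate general algorithms on networks with specially chosen initial weights [AS20], whereas our guarantee holds from every initial point.

**Landscapes.** The spare-unit argument is related to the rank-deficiency arguments of Burer and Monteiro [BM05] and Haeffele and Vidal [HV17]. Rewarding intermediate layers is known as deep supervision [LXG+15]. Our analysis of saddle points is in the spirit of Pemantle [Pem90]. Theorem 1.3 parallels results for Gaussian mixtures, where the balanced two-component case is benign [XHM16, DTZ17] and three components admit spurious optima [JZB+16]. Our counterexample uses the comparison between likelihood and moment matching found in [WY20, KB23].

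## 4 Conclusion and Discussion

Self-selection needs neither a warm start nor a spectral algorithm. SGD finds the regressors in polynomial time if it learns a representation alongside them. The model enters the landscape analysis only through (2). Similar identities hold for other latent-variable models, including spherical Gaussian mixtures, so we expect Theorem 1.2 to have further uses.

**Open Problem.** For fixed $c$ and $C$, is a learned representation necessary? In particular, does SGD on the likelihood require superpolynomially many restarts on some instances?

## A Preliminaries and Notation

Appendix B proves Theorem 1.2, Appendices C–E prove Theorem 1.1, and Appendix F proves Theorem 1.3. Running time counts real arithmetic operations, evaluations of elementary functions, and Gaussian draws.

For a real polynomial $P(z)=\sum_l\langle \mathsf T_l,z^{\otimes l}\rangle$ with symmetric coefficient tensors, let $\|P\|=\sum_l\|\mathsf T_l\|_F$. Symmetrizing a tensor does not increase its Frobenius norm.

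The network satisfies $h_s(z)=T_sz^{\otimes s}$, where $T_0=e_1$ and $T_s=A_s(T_{s-1}\otimes I_d)$. Each $T_s$ has $m$ rows and operator norm at most one.

We use two standard inequalities.

- Gaussian hypercontractivity: $\|f\|_q\le(q-1)^{l/2}\|f\|_2$ for real polynomials $f$ of degree at most $l$ and $q\ge2$.
- For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|_{\rm op}\le\|X-Y\|_{\rm op}^{1/2}$.

## B Proof of Theorem 1.2

Rescale so that $\max_j\pi_j=1$, and let $\theta$ be $\tau$-critical for $F$.

### B.1 Critical Networks Preserve Information

**Lemma B.1.** *We have $\sum_j\pi_j\big(\|p_j\|^{2n}-\|h_n(p_j)\|^2\big)\le nk\tau$.*

*Proof.* Fix a layer $s$ and let $\psi_j=h_{s-1}(p_j)\otimes p_j$. Since $m>k$, some unit vector $e\in\mathbb R^m$ is orthogonal to every $A_s\psi_j$. Then $a=A_s^\top e$ is a unit vector orthogonal to every $\psi_j$.

Let $b$ be any unit vector in $\ker A_s$. Move layer $s$ alone in the direction $\Omega=ab^\top-ba^\top$, which has $\|\Omega\|^2=2$. We have
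$$A_se^{t\Omega}=A_s+e\big((\cos t-1)a+(\sin t)\,b\big)^\top,$$
so $h_s(p_j)$ becomes $h_s(p_j)+(\sin t)(b\cdot\psi_j)\,e$.

Terms of (1) from earlier layers do not change. For fixed $j$, all later outputs are linear in $h_s(p_j)$, and $2+u\cdot p_j>0$. Each remaining term is thus a positive semidefinite quadratic form in $h_s(p_j)$, and one of them is $\|h_s(p_j)\|^2$. Hence
$$F(\theta e^{t\Omega})=F(\theta)+\alpha\sin t+\beta\sin^2t,\qquad\beta\ge\sum_j\pi_j(b\cdot\psi_j)^2 .$$
The second derivative at zero is $2\beta$, so $\beta\le\tau$.

The projections of the $\psi_j$ onto $\ker A_s$ span at most $k$ dimensions. Summing over an orthonormal basis $b$ of this span gives
$$\sum_j\pi_j\big(\|p_j\|^2\|h_{s-1}(p_j)\|^2-\|h_s(p_j)\|^2\big)\le k\tau .$$
Each summand is nonnegative. Multiply the $j$-th one by $\|p_j\|^{2(n-s)}\le1$ and sum over $s$. The sum telescopes to the claim. ∎

### B.2 The Head Selects One Point

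**Lemma B.2.** *Let $f_j\in\mathbb R^m$ be orthonormal and let $\omega_j\geq0$ have maximum $1$. For unit vectors $v,u$ define*
$$H(v,u)=\sum_j\omega_j(v\cdot f_j)^2(2+u\cdot p_j).$$
*Suppose that along every pair of great circles through $(v,u)$, with initial velocity $(\dot v,\dot u)$, we have $|H'|\le\delta\|(\dot v,\dot u)\|$ and $H''\le\delta\|(\dot v,\dot u)\|^2$. There is $c_1=c_1(\gamma,\rho,r)>0$ such that, if $\delta\le c_1k^{-8}$, then $\|u-\bar p_j\|\le r$ for some $j$.*

*Proof.* We may assume $\delta\le1/4$. Put $q_j=\omega_j(v\cdot f_j)^2$ and $\mu=\sum_jq_jp_j$, so that $\|\mu\|\le1$. Define the commuting matrices
$$B=\sum_j\omega_j(2+u\cdot p_j)f_jf_j^\top,\qquad D(a)=\sum_j\omega_j(a\cdot p_j)f_jf_j^\top .$$
Differentiation gives
$$H'=2\dot v^\top Bv+\dot u\cdot\mu,\qquad H''=2\dot v^\top(B-HI)\dot v+4\dot v^\top D(\dot u)v-\|\dot u\|^2\,u\cdot\mu .\tag{3}$$

*Step 1 (Moving one vector).* Taking $\dot u=0$ shows that $\|(B-HI)v\|\le\delta/2$ and that $e^\top(B-HI)e\le\delta/2$ for unit $e\perp v$. Since $v^\top(B-HI)v=0$, it follows that $B\preceq(H+\delta)I$. The largest eigenvalue of $B$ is at least $1$, and $H\le3\sum_jq_j$. Therefore $\sum_jq_j\ge1/4$.

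Taking $\dot v=0$ shows that $u\cdot\mu\ge-\delta$ and that $|a\cdot\mu|\le\delta$ for unit $a\perp u$.

*Step 2 (Moving both vectors).* Fix a unit vector $a\perp u$. Write $D=D(a)$ and $\beta=v^\top Dv=a\cdot\mu$. Choose
$$\dot v=(D-\beta I)v,\qquad\dot u=\|\dot v\|^2a .$$
Then $\dot v\perp v$ and $\dot v^\top Dv=\|\dot v\|^2=\|Dv\|^2-\beta^2\le1$. Because $D$ commutes with $B$ and $\|D-\beta I\|_{\rm op}\le2$, we also have $\|(B-HI)\dot v\|\le\delta$. Now (3) gives
$$2\delta\ge H''\ge-2\delta+3\|\dot v\|^4 .$$
Consequently,
$$\sum_jq_j^2(a\cdot p_j)^2\le\|Dv\|^2\le\sqrt{4\delta/3}+\delta^2\le2\sqrt\delta .$$
Let $\vartheta_j\in[0,\pi/2]$ be the angle between the lines through $u$ and $p_j$. Choosing $a$ separately for each $j$, we obtain
$$q_j\sin\vartheta_j\le2\delta^{1/4}/\rho\quad\text{for all }j.\tag{4}$$

*Step 3 (Direction and sign).* By Step 1, some $j$ has $q_j\ge1/(4k)$. If $c_1$ is small, (4) gives $\vartheta_j\le\min\{r,\gamma/2\}$. The lines through two different points make an angle of at least $\arccos(1-\gamma)\ge\gamma$. So every $i\ne j$ has $\sin\vartheta_i\ge\gamma/4$, and hence $q_i\le8\delta^{1/4}/(\rho\gamma)$.

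If $u\cdot p_j$ were negative, then for small $c_1$ we would have
$$u\cdot\mu\le-\frac\rho{8k}+\frac{8k\delta^{1/4}}{\rho\gamma}<-\delta,$$
contradicting Step 1. Thus $\|u-\bar p_j\|\le\vartheta_j\le r$. ∎

### B.3 Completing the Proof

Let $\omega_*=\max_j\pi_j\|p_j\|^{2n}\ge\rho^{2n}$ and $\omega_j=\pi_j\|p_j\|^{2n}/\omega_*$. Let $V$ be the matrix with columns $V_j=\sqrt{\pi_j/\omega_*}\,h_n(p_j)$.

The Gram matrix of the tensors $\sqrt{\pi_j/\omega_*}\,p_j^{\otimes n}$ has diagonal $(\omega_j)$ and off-diagonal entries of size at most $(1-\gamma)^n$. Since $T_n$ is a contraction, this Gram matrix exceeds $V^\top V$ by a positive semidefinite matrix. Lemma B.1 bounds the trace of the difference. Hence
$$\|V^\top V-\mathrm{diag}(\omega)\|_{\rm op}\le\iota:=k(1-\gamma)^n+nk\tau\rho^{-2n}.$$
Write $V=f\,(V^\top V)^{1/2}$, where $f$ has orthonormal columns $f_j$. This is possible because $m\ge k$. The square-root inequality gives $\|V_j-\sqrt{\omega_j}f_j\|\le\sqrt\iota$.

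As a function of $(v,u)$, the objective $F/\omega_*$ is a constant plus $\sum_j(v\cdot V_j)^2(2+u\cdot p_j)$. For $\iota\le1$, its first two derivatives at unit speed differ from those of $H$ by $O(k\sqrt\iota)$. Every pair of great circles is generated by some $\Omega\in\mathfrak g$ with $\|\Omega\|^2=2\|(\dot v,\dot u)\|^2$. So the hypothesis of Lemma B.2 holds with
$$\delta=2\tau\rho^{-2n}+O(k\sqrt\iota).$$
Choosing first $n=O(\log k)$ and then $\tau=k^{-O(1)}$ makes $\delta\le c_1k^{-8}$. This proves Theorem 1.2. ∎

## C Stochastic Gradient Oracle

Fix $n$ and $\tau$ from Theorem 1.2 with
$$\gamma=c/C^2,\qquad\rho=\sqrt c/C,\qquad r=c/(4C^2).$$
Separability implies $d\ge2$, $\|w_j\|^2\ge c$, and $|w_i\cdot w_j|\le\|w_i\|\|w_j\|-c$. Thus the vectors $p_j=w_j/C$ satisfy the hypotheses of that theorem.

**Lemma C.1 (Coefficient Bounds).** *Every iterated derivative of $\theta\mapsto P_\theta$ of order $0\le l\le5$, along unit directions in $\mathfrak g$, is a polynomial of degree at most $2n+1$ and norm at most $M_0=(2n+3)^5(n\sqrt m+3)$.*

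*Proof.* The terms of (1) have coefficient tensors $T_s^\top T_s$, $2(T_n^\top v)^{\otimes2}$, and $(T_n^\top v)^{\otimes2}\otimes u$. Each is multilinear in at most $2n+3$ occurrences of the parameters. If every occurrence is replaced by a matrix of the same shape and operator norm at most one, the Frobenius norms are at most $\sqrt m$, $2$, and $1$, respectively. By the product rule, an $l$-th derivative is a sum of at most $(2n+3)^l$ such expressions. ∎

**Lemma C.2 (Evaluation at the Remaining Regressors).** *There are $\lambda=O(\sqrt{\log k})$ and $\nu_0=1/\mathrm{poly}(k)$ with the following property. Suppose that the list consists of one estimate within Euclidean distance $\nu_0$ of $(w_i,b_i)$ for each $i$ in a set $K\subsetneq[k]$. Let $\pi_*=\max_{j\notin K}\pi_j$. Then $\pi_*\ge1$, and every real polynomial $P$ of degree at most $2n+1$ satisfies*
$$\Big|\mathbb E[R\,\mathrm{Re}\,P(\zeta)]-\sum_{j\notin K}\pi_jP(p_j)\Big|\le\frac{\tau\pi_*}{2M_0}\|P\|,\qquad\|R\,\mathrm{Re}\,P(\zeta)\|_3\le\mathrm{poly}(k)\|P\| .$$

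*Proof.* We first verify (2). Weighting by $e^{\lambda z_j}/\pi_j$ shifts the mean of $x$ to $\lambda w_j$. A centered vector $x+\mathrm ig$ has a law invariant under multiplication by a complex phase, so its nonconstant monomials have mean zero. Expanding $P$ around $p_j$ gives (2). Also $\pi_j\ge e^{c\lambda^2/2-C\lambda}\ge1$ when $\lambda\ge2C/c$.

Put $\kappa=c^2/(8C^2)$ and $q'=1+\kappa/(4C^2)$, and let $q\ge6$ be the exponent conjugate to $q'$.

*Step 1 (Moments of $P$).* For a symmetric tensor $\mathsf T$ of order $l$, we have $\mathbb E|\langle \mathsf T,(x+\mathrm ig)^{\otimes l}\rangle|^2=2^ll!\,\|\mathsf T\|_F^2$. By hypercontractivity, whenever $\lambda^2\ge2q(2n+1)$,
$$\|\mathrm{Re}\,P(\zeta)\|_q\le\sum_l(2ql/\lambda^2)^{l/2}\|\mathsf T_l\|_F\le\|P\|.\tag{5}$$

*Step 2 (Replacing the maximum by a sum).* Let $y_K=\max_{i\in K}z_i$, with $y_\varnothing=-\infty$. Considering separately whether the overall maximum is attained in $K$ shows that
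$$0\le X:=\sum_{j\notin K}e^{\lambda z_j}-\big(e^{\lambda y}-e^{\lambda y_K}\big)\le\sum_{j\notin K}\sum_{i\ne j}e^{\lambda\min\{z_i,z_j\}} .$$
Bound each minimum by $z_{ij}=(1-\alpha)z_j+\alpha z_i$, where $\alpha=c/(8C^2)$. Definition 1 gives $\mathrm{Var}(z_j)-\mathrm{Cov}(z_i,z_j)\ge c$ and $\mathrm{Var}(z_i-z_j)\le8C^2$. Hence
$$\mathrm{Var}(z_{ij})\le\mathrm{Var}(z_j)-2\alpha c+8C^2\alpha^2=\mathrm{Var}(z_j)-\kappa .$$
Since $\mathrm{Var}(z_j)\le2C^2$, we get $q'\,\mathrm{Var}(z_{ij})\le\mathrm{Var}(z_j)-\kappa/2$. The Gaussian moment generating function now yields
$$\|X\|_{q'}\le k^2\pi_*\,e^{2C\lambda-\kappa\lambda^2/4}\le\frac{\tau\pi_*}{4M_0}$$
when $\lambda$ is a large enough constant multiple of $\sqrt{\log k}$. Fix such a $\lambda$.

*Step 3 (Errors in the list).* The expectation of $e^{\lambda\widehat y}P(\zeta)$ is unchanged if $\widehat y$ is simulated with the actual noises $(\xi_i)_{i\in K}$. Under this coupling, let $\widehat z_i$ denote the simulated responses. Then
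$$|e^{\lambda\widehat y}-e^{\lambda y_K}|\le\lambda\sum_{i\in K}|\widehat z_i-z_i|\big(e^{\lambda\widehat z_i}+e^{\lambda z_i}\big).$$
For $\nu_0\le1$, the right side has $L^2$ norm at most $\nu_0ke^{O(\lambda^2)}$. Choose $\nu_0=1/\mathrm{poly}(k)$ to make this at most $\tau/(4M_0)$.

Combining Steps 2 and 3 with (2), (5), and Hölder's inequality proves the first bound. The second follows from (5) and $\|R\|_6\le ke^{O(\lambda^2)}$. ∎

## D Noisy SGD Reaches Critical Points

Let $E_1,\dots,E_N$ be an orthonormal basis of $\mathfrak g$. Write $D_aF(\theta)=\frac d{dt}F(\theta e^{tE_a})|_{t=0}$ and $\nabla F=(D_aF)_a$.

**Lemma D.1.** *Suppose that a smooth function $F$ on $\mathcal G$ and its iterated derivatives of order at most five are bounded by $M\ge2$. Let*
$$\theta_{t+1}=\theta_t\,\mathrm{cay}(\eta G_t+\sigma\sqrt\eta Z_t),$$
*where the $Z_t$ are fresh standard Gaussians and, given the past, $G_t$ has mean $\nabla F(\theta_t)$ and $\mathbb E\|G_t\|^3\le M^3$. For $\tau,\delta\in(0,1)$ and a large absolute constant $K_0$, set*
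$$\sigma=(\tau\delta/MN)^{K_0},\qquad\eta=\sigma^8,\qquad T=\lceil\sigma^{-12}\rceil .$$
*Then, for every $\theta_0$, a uniformly random iterate $\theta_*$ among the first $T$ is $\tau$-critical with probability at least $1-\delta$.*

*Proof.* In this proof, $O(\cdot)$ hides fixed polynomials in $M,N,1/\tau$. Write $g=\nabla F$ and $H_{ab}=\frac12(D_aD_b+D_bD_a)F$. A point is $\tau$-critical exactly when $\|g\|\le\tau$ and $H\preceq\tau I$.

*Step 1 (Averaging).* Suppose that $\varphi$ and its first three derivatives are bounded by $\Lambda$. The Cayley map agrees with the exponential up to a distance $O(\|\Omega\|^3)$ in $\mathcal G$. Taylor's theorem therefore gives
$$\mathbb E[\varphi(\theta_{t+1})-\varphi(\theta_t)]=\eta\,\mathbb E[\mathcal A\varphi(\theta_t)]+O(\Lambda\eta^{3/2}),\qquad\mathcal A\varphi=g\cdot\nabla\varphi+\frac{\sigma^2}2\sum_aD_a^2\varphi .$$
Summing over $t$ and dividing by $\eta T$,
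$$|\mathbb E\,\mathcal A\varphi(\theta_*)|=O(\Lambda\sigma^4).\tag{6}$$
Taking $\varphi=F$ shows that $\mathbb E\|g(\theta_*)\|^2=O(\sigma^2)$.

*Step 2 (A function that grows near saddles).* Choose a smooth function $\chi:\mathbb R\to[0,1]$ supported on $[\tau/2,MN+1]$ and equal to one on $[\tau,MN]$, whose first five derivatives are $O(1)$. Write $\chi(H)=\int\widehat\chi(s)e^{\mathrm isH}ds$. The $l$-th derivative of $H\mapsto e^{\mathrm isH}$ has norm at most $|s|^l$, so the first three derivatives of $\chi(H)$ are $O(1)$. Set
$$Y=\chi(H)g,\qquad\varphi=\sqrt{\sigma^2+\|Y\|^2}.$$
For this function, (6) holds with $\Lambda=O(\sigma^{-2})$.

The commutator of $D_a$ and $D_b$ is a first-order derivative. Hence the Jacobian of $Y$ is $J=\chi(H)H+O(\|g\|)$. The vector $Y$ lies in the span of eigenvectors of $H$ with eigenvalue at least $\tau/2$, so
$$g\cdot\nabla\varphi=\frac{Y^\top Jg}\varphi\ge\frac{\tau\|Y\|^2}{2\varphi}-O(\|g\|^2).$$
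By Cauchy–Schwarz,
$$D_a^2\varphi=\frac{\|D_aY\|^2+Y\cdot D_a^2Y}{\varphi}-\frac{(Y\cdot D_aY)^2}{\varphi^3}\ge\frac{\sigma^2\|D_aY\|^2}{\varphi^3}-O(1).$$
Together these give
$$\mathcal A\varphi\ge\frac{\tau\|Y\|^2}{2\varphi}+\frac{\sigma^4\|J\|_F^2}{2\varphi^3}-O(\|g\|^2+\sigma^2).\tag{7}$$

*Step 3 (Conclusion).* Choose $\tau'\le\tau$ with $1/\tau'=O(1)$ such that $\|g\|\le\tau'$ implies $\|J-\chi(H)H\|_F\le\tau/2$. Let $\mathcal B$ be the set where $\|g\|\le\tau'$ and $\lambda_{\max}(H)>\tau$. On $\mathcal B$ we have $\|J\|_F\ge\tau/2$. Considering the cases $\|Y\|\ge\sigma$ and $\|Y\|<\sigma$ shows that the first two terms of (7) then sum to at least $\tau^2\sigma/23$. They are nonnegative everywhere.

By (6) and Step 1, $\tau^2\sigma\Pr[\theta_*\in\mathcal B]=O(\sigma^2)$. Markov's inequality gives $\Pr[\|g(\theta_*)\|>\tau']=O(\sigma^2)$. The total failure probability is $O(\sigma)$, which is at most $\delta$ for large $K_0$. ∎

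## E Proof of Theorem 1.1

**Lemma E.1 (Refinement).** *Let $u$ be a unit vector with $\|u-\bar w_j\|\le c/(4C^2)$, and let $\nu\in(0,1)$. For a suitable $L=O(\sqrt{\log(k/\nu)})$, the average of $d\cdot\mathrm{poly}(k/\nu)$ copies of $S$ is within $\nu$ of $(w_j,b_j)$ with probability at least $1-1/(40k)$.*

*Proof.* The exponential factor in $S$ changes the law of $x$ to $\mathcal N(Lu,I)$, under which $x'$ is a standard Gaussian. Under this law,
$$\mathbb E\big[z_j\,(x',1-Lu\cdot x')\big]=(w_j,b_j).$$
For $i\ne j$, separability gives $u\cdot(w_j-w_i)\ge c/C-2C\|u-\bar w_j\|\ge c/(2C)$. So $z_i-z_j$ is Gaussian with mean at most $2C-cL/(2C)$ and variance at most $8C^2$. Therefore
$$\|y-z_j\|_2\le\sum_{i\ne j}\|(z_i-z_j)_+\|_2=O(ke^{-\Omega(L^2)}).$$
By Cauchy–Schwarz, the bias of $S$ is at most $(2+L)\|y-z_j\|_2$. A suitable $L$ makes this at most $\nu/2$. Under the original law, $\mathbb E\|S\|^2\le d\,\mathrm{poly}(k)e^{O(L^2)}$. Chebyshev's inequality finishes the proof. ∎

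*Proof of Theorem 1.1.* Put $\nu=\min\{\nu_0,\varepsilon/\sqrt k\}$. We show by induction that the list consists of $\nu$-accurate estimates of distinct pairs $(w_i,b_i)$. Condition on the previous rounds having succeeded, and let $K$ be the set of indices found.

Select runs noisy SGD on $\widetilde F(\theta)=\mathbb E[R\,\mathrm{Re}\,P_\theta(\zeta)]$. We have $N\le(n+2)m^2d^2$. By Lemmas C.1 and C.2, the hypotheses of Lemma D.1 hold with $M=\sqrt N\,\mathrm{poly}(k)$. Set $\sigma,\eta,T$ as in that lemma, for tolerance $\tau/2$ and failure probability $1/(40k)$. Then $T=d^{O(1)}\mathrm{poly}(k)$, and except with that probability the output is $(\tau/2)$-critical for $\widetilde F$.

Let $F(\theta)=\sum_{j\notin K}\pi_jP_\theta(p_j)$. Apply Lemma C.2 to the first two derivatives of $P_\theta$. It shows that the derivatives of $F$ and $\widetilde F$ along unit directions differ by at most $\tau\pi_*/2$. Since $\pi_*\ge1$, the output is $(\tau\pi_*)$-critical for $F$.

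Theorem 1.2 now gives $\|u-\bar w_j\|\le c/(4C^2)$ for some $j\notin K$. By Lemma E.1, Refine appends a $\nu$-accurate estimate of $(w_j,b_j)$. All $k$ rounds succeed with probability at least $0.95$, and the total squared error is then at most $k\nu^2\le\varepsilon^2$. Each SGD step consists of one backpropagation and $n+2$ Cayley updates, at cost $O(nm^3d^3)$. This proves the first running time.

For the standard model we use [KMZ26, Theorem 1.2]. It provides a radius $D_{\rm SS}=(c/(ek))^{O((C/c)^{18})}$ with the following property. From a start within Frobenius distance $D_{\rm SS}$ of $W$, their projected SGD algorithm on the likelihood, using fresh samples, reaches error $\varepsilon$ with probability $1-\delta$ in time $\widetilde O(d^2\varepsilon^{-2}\log(1/\delta))\,\mathrm{poly}(k)$. Run Algorithm 1 to accuracy $D_{\rm SS}$, and then apply this result with $\delta=0.05$. ∎

## F Proof of Theorem 1.3

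### F.1 Two Regressors

Write the columns of $W$ as $w\pm\Delta_*$, where $\Delta_*\ne0$, and those of $U$ as $w+e\pm\Delta$. The maximum of $a+\xi_1$ and $-a+\xi_2$ equals $\xi'+|a+\xi''|$ for independent $\xi',\xi''\sim\mathcal N(0,\frac12)$. Its density is
$$f(t,a)=\frac2\pi\,e^{-t^2-a^2}\int_0^\infty e^{-2s^2+2ts}\cosh(2as)\,ds .$$
Let $\ell=-\log f$. This function is even in $a$, and its derivatives have polynomial growth, which justifies the differentiations below. Treating the normalized integrand as a density for $s$, we have
$$\partial_t^2\ell=2-4\,\mathrm{Var}(s),\qquad\partial_t\partial_a\ell=-4\,\mathrm{Cov}\big(s,\,s\tanh(2as)\big).$$
The second expression is negative for $a>0$. The density of $s$ is proportional to a Gaussian density of variance $1/4$, truncated to a half-line, times $1+e^{-4|a|s}\in(1,2]$. Truncation to a half-line reduces the variance, and this reweighting increases it by a factor less than two. Hence $\partial_t^2\ell>0$.

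With $Y=y-w\cdot x$, we have $\mathcal L=\mathbb E\,\ell(Y-e\cdot x,\Delta\cdot x)$. This is strictly convex in $e$. It is also even in $e$, because $(x,Y)$ and $(-x,Y)$ have the same law. So every stationary point has $e=0$.

At $e=0$ we have $\mathcal L=\mathbb E\,\Gamma(a,a_*)$, where $a=\Delta\cdot x$, $a_*=\Delta_*\cdot x$, and
$$\Gamma(a,a_*)=\int\ell(t,a)f(t,a_*)\,dt .$$
The function $\Gamma$ is even in each argument, and $\partial_1\Gamma(a,a)=0$. For $a,a_*>0$,
$$\partial_1\partial_2\Gamma(a,a_*)=-\mathrm{Cov}_{t\sim f(\cdot,a_*)}\big(\partial_a\ell(t,a),\partial_a\ell(t,a_*)\big)<0,\tag{8}$$
since both functions are strictly decreasing in $t$. Consider a stationary point.

**Case A ($\Delta=\beta\Delta_*$ with $\beta\ne0$).** By symmetry, assume $\beta>0$. By (8) and $\partial_1\Gamma(a,a)=0$, the derivative $\mathbb E[a_*\partial_1\Gamma(\beta a_*,a_*)]$ has the sign of $\beta-1$. So $\beta=1$ and $U=W$.

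**Case B ($\Delta=0$).** The function $\partial_a^2\ell(t,0)=2-4\,\mathbb E[s^2]$ is strictly decreasing in $t$ and has mean zero under $f(\cdot,0)$. For $a_*\ne0$, the law $f(\cdot,a_*)$ is strictly stochastically larger than $f(\cdot,0)$. Hence $\partial_1^2\Gamma(0,a_*)<0$, and the second derivative of $\mathcal L$ along $\Delta_*$ is negative.

**Case C ($\Delta$ and $\Delta_*$ linearly independent).** Stein's lemma gives
$$0=\nabla_\Delta\mathcal L=\mathbb E[\partial_1^2\Gamma]\,\Delta+\mathbb E[\partial_1\partial_2\Gamma]\,\Delta_*,$$
so both expectations vanish. Pair the points $(a,a_*)$ and $(a,-a_*)$ and use (8). This shows that $\mathbb E[\partial_1\partial_2\Gamma]$ has the sign of $-\Delta\cdot\Delta_*$. Thus $\Delta\perp\Delta_*$, and $a,a_*$ are independent. The function
$$G(a_*)=\mathbb E_a[\partial_1^2\Gamma(a,a_*)]=\mathbb E_a[a\,\partial_1\Gamma(a,a_*)]/\|\Delta\|^2$$
has mean zero, and by (8) it is strictly decreasing in $|a_*|$. The second derivative of $\mathcal L$ along $\Delta_*$ is therefore $\mathbb E[a_*^2G(a_*)]<0$. This proves part 1. ∎

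### F.2 Three or More Regressors

We construct an instance whose mirror image fits the data very well but lies behind a barrier. We enforce separability at the end. Constants in this section may depend on $k$ and $d$.

For $a\in\mathbb R^k$, let $Q_a$ be the law of $\max_i(a_i+\xi_i)$, and let $S_l(a)=\sum_ia_i^l$. Define
$$\mathcal E(U)=\mathcal L(U)-\mathcal L(W)=\mathbb E_x\,\mathrm{KL}(Q_{W^\top x}\,\|\,Q_{U^\top x}).$$
By dominated convergence, $\mathcal E$ is jointly continuous in $(U,W)$. It is unchanged if the same vector is added to all columns of $U$ and $W$.

**Step 1 (The likelihood controls power sums).** We claim that there is $r_0>0$ such that, if $\|U\|_F,\|W\|_F\le r_0$, then all coefficients of the polynomials
$$x\mapsto S_l(U^\top x)-S_l(W^\top x),\qquad1\le l\le k,\tag{9}$$
are $O(\sqrt{\mathcal E(U)})$.

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. The function $\log Q_a((-\infty,t])=\sum_i\log\Phi(t-a_i)$ is symmetric and analytic in $a$ near zero. It is therefore an analytic function $\Psi_t$ of $(S_1(a),\dots,S_k(a))$. Comparing Taylor coefficients gives
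$$\partial_l\Psi_t(0)=(-1)^l(\log\Phi)^{(l)}(t)/l! .$$
These $k$ functions of $t$ are linearly independent, because $(\log\Phi)^{(l)}(t)\sim(-t)^{l-1}\phi(t)$ as $t\to\infty$. So $(\Psi_{t_1},\dots,\Psi_{t_k})$ has an invertible Jacobian at zero for some $t_1,\dots,t_k$.

The inverse function theorem now gives $|S_l(a)-S_l(a')|=O(d_{\rm TV}(Q_a,Q_{a'}))$ for $\|a\|,\|a'\|\le r_0$. Apply Pinsker's inequality and integrate over $\|x\|\le1$. Equivalence of norms on polynomials of degree at most $k$ proves the claim.

**Step 2 (Two nearly indistinguishable instances).** Choose $\alpha\in\mathbb R^k$ with distinct entries summing to zero. By invertibility of the Vandermonde matrix, there is a unique unit vector $\beta$ with
$$\sum_i\alpha_i^l\beta_i=0\quad(0\le l\le k-2),\qquad\sum_i\alpha_i^{k-1}\beta_i>0 .$$
For small $\delta>0$, let $W_\pm$ have columns $\delta^2\alpha_ie_1\pm\delta^k\beta_ie_2$. Take $W=W_+$. We claim that
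$$\mathcal E(W_-)=O(\delta^{6k-4}).\tag{10}$$

Write $a_\pm=W_\pm^\top x$. For $l\le k$, only odd powers of $\beta$ contribute to $S_l(a_+)-S_l(a_-)$. The linear term vanishes unless $l=k$, when it has order $\delta^{3k-2}$. All other terms have order at least $\delta^{3k}$. Hence the difference of any symmetric polynomial at $a_+$ and $a_-$ is divisible by $\delta^{3k-2}$.

Let $N_\pm$ be the average of $\mathcal N(\Pi a_\pm,I)$ over permutation matrices $\Pi$. The image of $N_\pm$ under the maximum is $Q_{a_\pm}$. The entries of $a_-$ sum to zero, so by Jensen's inequality $N_-$ has density at least $e^{-\|a_-\|^2/2}$ relative to $\mathcal N(0,I)$. Data processing, the bound $\mathrm{KL}\le\chi^2$, and the Hermite expansion give
$$\mathrm{KL}(Q_{a_+}\|Q_{a_-})\le e^{\|a_-\|^2/2}\,\|\Xi(\delta)\|^2,\qquad\Xi(\delta)=\bigoplus_{l\ge0}\frac{\mathbb E_\Pi\big[(\Pi a_+)^{\otimes l}-(\Pi a_-)^{\otimes l}\big]}{\sqrt{l!}} .$$
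The Hilbert-space-valued function $\Xi$ is entire and vanishes to order at least $3k-2$ at zero.

Let $X=x_1^2+x_2^2$. Choose $\delta_0>0$ so that $\|a_\pm\|^2\le X/10$ for all complex $|\delta|\le\delta_0$. On that disc $\|\Xi\|\le2e^{X/20}$. By the Schwarz lemma, the divergence is at most $4(\delta/\delta_0)^{6k-4}e^{3X/20}$. This is integrable in $x$, which proves (10).

**Step 3 (The barrier).** Let $\mathcal S=\{U:\|U\|_F\le r_0,\ \mathcal E(U)\le\delta^{6k-5}\}$. For $U\in\mathcal S$, the coefficients of (9) are $O(\delta^{3k-5/2})$. Write the first two rows of $U$ as $\delta^2\alpha'$ and $\delta^k\beta'$. Since $k\ge3$, the coefficients of $x_1^l$, $x_1^lx_2$, and $x_2^2$ give, uniformly on $\mathcal S$ as $\delta\to0$,
$$S_l(\alpha')\to S_l(\alpha)\ \ (l\le k),\qquad\sum_i(\alpha_i')^l\beta_i'\to0\ \ (l\le k-2),\qquad\|\beta'\|\to1 .$$
The first $k$ power sums determine a multiset continuously. So, after permuting columns, $(\alpha',\beta')=(\alpha,\pm\beta)+o(1)$. The case $l=2$ of (9) also gives $\|U\|_F=o(1)$.

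Fix a small $\delta$. Then $\mathcal S$ lies strictly inside the ball of radius $r_0$, and $J(U)=\sum_i(\alpha_i')^{k-1}\beta_i'$ does not vanish on $\mathcal S$. The set $\mathcal S_-=\{U\in\mathcal S:J(U)<0\}$ is thus compact and contains $W_-$. On its boundary, $\mathcal E=\delta^{6k-5}$. Moreover, $\mathcal E(U)=0$ would force $J(U)=J(W)>0$ by Step 1. We conclude that
$$\min_{\partial\mathcal S_-}\mathcal E>\mathcal E(W_-)\qquad\text{and}\qquad\min_{\mathcal S_-}\mathcal E>0.\tag{11}$$
Hence the minimum of $\mathcal E$ over $\mathcal S_-$ is attained in the interior. It is a local minimum that is not global.

**Step 4 (Separability).** Keep $\mathcal S_-$ and $W_-$ fixed. The strict inequalities (11) survive small perturbations of $W$, so we may make its columns affinely independent. Since $d\ge k$, the points equidistant from these columns contain a line. Translate the whole configuration so that the origin is a distant point on this line. This only translates the landscape.

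The columns now have equal norms and positive inner products, so
$$\|w_i\|^2-|w_i\cdot w_j|=\tfrac12\|w_i-w_j\|^2>0\qquad(i\ne j).$$
Definition 1 therefore holds for some $c$ and $C$. This proves part 2. ∎
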